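# Fixed-time consensus without a model: One first-order linear algorithm for all linearly solvable noise-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much must be known about a network in order to design a linear fixed-time consensus algorithm for it. The agents share a clock, sample summed relative outputs without noise, use the same gains, and exchange no messages. A linear algorithm with one scalar state per agent is constructed, whose gains depend only on the settling time and on the numbers of inputs and outputs. On every fixed network of linear time-invariant agents, it reaches consensus at that time whenever any linear sampled-data algorithm of this kind can, even one designed from the exact models and graph. These networks are characterized by an algebraic condition. They include identical controllable and observable agents, of any order and control direction, on any nonnegatively weighted graph with a directed spanning tree. For identical agents, the same gains also handle periodically switching graphs that jointly have a spanning tree and, locally, analytic nonlinear dynamics with a controllable and observable linearization. The inputs tend to zero at the settling time. Infinitely many samples are used, and no uniform bound on the gains or transients is claimed.

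## 1 Introduction

Consensus is the basic step in formation control, synchronization and cooperative sensing. Many of these tasks come with a deadline, and the agents often know little about the network they belong to. It is therefore important to determine which knowledge is really needed to meet the deadline.

For asymptotic consensus of integrators, a directed spanning tree is the decisive condition [1]. Settling-time bounds independent of the initial states were obtained in [2], and pre-assigned settling times through time-varying gains in [3]. Liu, Zhao, Ren and Chen [4] treated double integrators by motion planning, with sampling instants that accumulate at the deadline. Their disagreement decays exponentially in the number of samples while the gains grow polynomially, so no global information on the graph is needed. They proposed general linear and nonlinear agents as the next problem. General linear agents were treated in [5], and with adaptive gains in [6]. Recently, Zhang and Fridman [7] stabilized every controllable and observable plant in prescribed time by delayed output feedback. All of these designs use the model.

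An unknown model is usually handled by nonlinear adaptation, such as Nussbaum gains [8] or a search through controllers [9]. Linear periodic controllers can stabilize finite families of plants [10]. In the work closest to the present one, Miller [11] treated compact families of controllable and observable plants. These linear controllers are centralized, depend on the family, and converge asymptotically. To the author's knowledge, no single linear controller was known to work for all controllable and observable plants, even without a network or a deadline.

This paper shows that neither a model nor adaptation is needed. There are three contributions. Firstly, one first-order linear algorithm is shown to solve the fixed-time consensus problem on every fixed network of linear agents on which some linear sampled-data algorithm with common gains solves it. The agents may differ, and the weights may have either sign. Secondly, these networks are characterized. For identical agents, agreement of the states is achieved exactly when the agents are controllable and observable and zero is a simple Laplacian eigenvalue. Thirdly, for identical agents the same gains tolerate periodic switching of unknown period, provided the weights are nonnegative and the graphs jointly have a spanning tree. They then also give local fixed-time consensus of unknown analytic nonlinear agents with a controllable and observable linearization.

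As in [4], measurements are exact, the clock is common, and the samples accumulate at the deadline. The results concern what is possible, and the gains are not offered as a practical tuning.

Section 2 collects the tools. Sections 3 and 4 treat fixed and switching topologies. Section 5 gives examples that mark the limits of the results, and Section 6 concludes.

## 2 Preliminaries

There are $N\ge2$ agents and real weights $a_{ij}$, where $a_{ij}\ne0$ means that agent $i$ senses agent $j$. The graph has a directed spanning tree if information from some agent can reach all others. The Laplacian is given by $(\mathcal Lv)_i=\sum_ja_{ij}(v_i-v_j)$. Put $Dv=(v_2-v_1,\dots,v_N-v_1)$. Since $\mathcal L\mathbf 1=0$, one can write $\mathcal L=JD$. The eigenvalues of $\hat{\mathcal L}=DJ$ are those of $\mathcal L$ with one zero removed.

**Lemma 1** [1]. *For nonnegative weights, the nonzero eigenvalues of $\mathcal L$ have positive real parts. Zero is an algebraically simple eigenvalue if and only if the graph has a directed spanning tree.*

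The *algebra generated* by a set of matrices is the real span of their nonempty products. It need not contain $I$. By the Cayley–Hamilton theorem, an algebra that contains an invertible matrix also contains $I$ and the inverse of that matrix.

Write $(\operatorname{ad}Y)(Z)=[Y,Z]=YZ-ZY$. In any unital Banach algebra,

$$
\mathrm e^{Y+Z}=\lim_{k\to\infty}(\mathrm e^{Y/k}\mathrm e^{Z/k})^k,\qquad
\mathrm e^{[Y,Z]}=\lim_{k\to\infty}(\mathrm e^{Y/k}\mathrm e^{Z/k}\mathrm e^{-Y/k}\mathrm e^{-Z/k})^{k^2}. \tag{1}
$$

**Lemma 2** [12, Sections 6.2 and 19.1]. *A complex Lie algebra of matrices that acts irreducibly is a direct sum $\mathfrak s\oplus\mathfrak z$. Here $\mathfrak z$ consists of scalar matrices, and the derived algebra $\mathfrak s$ is semisimple or zero. If $\{Y_r\}$ and $\{Y^r\}$ are dual bases of $\mathfrak s$ for its Killing form, then the Casimir operator $\sum_r\operatorname{ad}Y_r\operatorname{ad}Y^r$ is the identity on $\mathfrak s$.*

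Let $\Pi(Y)$ be the spectral projection of a real matrix $Y$ for the eigenvalue zero, with $\Pi(Y)=0$ if $Y$ is invertible. For each $Y$, it is a real polynomial in $Y$ with constant term one. The sets

$$
\Lambda_j=\{0\}\cup\{r\mathrm e^{\mathrm i\vartheta}:\ 1/j\le r\le j,\ \ |\vartheta|\le\pi-1/j\ \text{ or }\ \vartheta=\pi\}
$$

increase with $j$, and their union is $\mathbb C$.

**Lemma 3.** *On any set of real matrices of bounded size and norm with spectra in a fixed $\Lambda_j$, the function $\Pi(Y)$ is a uniform limit of real polynomials in $Y$.*

**Proof.** The components of $\Lambda_j$ are a point, an annular sector and a segment. Thicken them to a closed disc, annular sector and rectangle that are disjoint and symmetric about the real axis. The complement of their union is connected. By Runge's theorem, the function equal to one on the disc and zero on the other two sets is a uniform limit of polynomials. By symmetry, these can be taken real. Now apply Cauchy's integral formula on the boundary, where the resolvents are uniformly bounded by Cramer's rule. ∎

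For nodes $\tau_0<\dots<\tau_a$, the divided difference of $f$ is

$$
f[\tau_0,\dots,\tau_a]=\sum_s\omega_sf(\tau_s),\qquad \omega_s=\prod_{s'\ne s}(\tau_s-\tau_{s'})^{-1}. \tag{2}
$$

By the Hermite–Genocchi formula, $a!\,f[\tau_0,\dots,\tau_a]$ is a weighted average of $f^{(a)}$ over $[\tau_0,\tau_a]$.

## 3 Model-free fixed-time consensus under a fixed topology

Consider the agents

$$
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,\qquad i=1,\dots,N, \tag{3}
$$

with $x_i\in\mathbb R^{n_i}$, $n_i\ge1$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$. Agent $i$ measures only $e_i=\sum_ja_{ij}(y_i-y_j)$. Let $x$ be the stacked state and $A=\operatorname{diag}(A_i)$. Let $\mathcal M$ be the subspace of states from which the unforced agents produce identical outputs for all time.

**Definition 1.** An algorithm achieves *fixed-time consensus* with settling time $T$ if, from every initial state, $x(t)$ converges to a point of $\mathcal M$ as $t\uparrow T$. With zero inputs thereafter, the outputs agree for all $t\ge T$.

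A *linear algorithm* is any law

$$
u_i(t)=\sum_{k:\,s_k\le t}K_k(t)e_i(s_k),\qquad 0\le t<T. \tag{4}
$$

The instants $s_0<s_1<\cdots$ may accumulate only at $T$. The gains $K_k$ are locally integrable on $[0,T)$ and are the same for all agents. Such a law may have unlimited memory, and it may be designed with full knowledge of the network.

The algorithm proposed here gives each agent one real number $w_i$:

$$
\begin{aligned}
w_i[k+1]&=\alpha_kw_i[k]+\beta_k^\top e_i(t_k),\\
u_i(t)&=\gamma_kw_i[k+1],\qquad t_k\le t<t_{k+1},
\end{aligned} \tag{5}
$$

where $t_0=0$ and $t_k-t_{k-1}=6T/(\pi k)^2$, so that $t_k\uparrow T$. The gains $\alpha_k\in\mathbb R$, $\beta_k\in\mathbb R^p$ and $\gamma_k\in\mathbb R^m$ will depend only on $T$, $m$ and $p$.

**Remark 1.** An agent can damp $w_i$ without knowing anything. The design uses commutators of sensing and steering motions to spread this damping over the whole network. Spreading of damping also underlies stabilization by rotation [13]. Approximating parameter-dependent motions by Lie brackets is an idea from ensemble control [14], and replacing a model-dependent law by a polynomial one is due to Miller [11]. The sampling instants, and the comparison of exponential decay with slower growth of the gains, come from [4].

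The subspace $\mathcal M$ is $A$-invariant, and every $e_i$ vanishes on it. Choose a surjective matrix $H$ with kernel $\mathcal M$, and put $z=H\mathrm e^{A(T-t)}x$. Let $u^\mu\in\mathbb R^N$ collect the $\mu$th inputs of all agents, and let $e^\nu\in\mathbb R^N$ collect their $\nu$th measurements. Then

$$
\dot z=\sum_{\mu=1}^mb_\mu(t)u^\mu,\qquad e^\nu=c_\nu(t)z,\quad \nu=1,\dots,p, \tag{6}
$$

for analytic matrix functions $b_\mu$ and $c_\nu$.

For use in Section 4, a *system* means any equations of the form (6) with coefficients analytic on $[0,T]$. In a system, the $k$th sample may be taken with analytic matrices $c_{\nu,k}$ that have some period $q$ in $k$. In that case $c_\nu$ denotes their mean over a period. Let $\mathcal A$ be the algebra generated by all $b_\mu(t)c_\nu(s)$ with $s,t\in[0,T]$.

**Assumption 1.** $I\in\mathcal A$.

The closed-loop state is $\zeta_k=(z(t_k),w[k])\in\mathbb R^d$, where $d=\dim z+N$. For $a\ge0$, define

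$$
S=\begin{pmatrix}0&0\\0&I_N\end{pmatrix},\quad
E_{a\mu}=\frac1{(a!)^2}\begin{pmatrix}0&b_\mu^{(a)}(T)\\0&0\end{pmatrix},\quad
F_{a\nu}=\frac1{(a!)^2}\begin{pmatrix}0&0\\c_\nu^{(a)}(T)&0\end{pmatrix}.
$$

List all these matrices in a fixed order as $G_0,G_1,\dots$. Let $\mathfrak g$ be the real Lie algebra that they generate, with the Frobenius norm. Let $\mathcal B$ be the algebra generated by the operators $\operatorname{ad}G_l$ on $\mathfrak g$. It contains $\operatorname{ad}Y$ for every $Y\in\mathfrak g$. An *ad-polynomial* is a real noncommutative polynomial in finitely many $\operatorname{ad}G_l$, with coefficients that do not depend on the system.

Let $\mathcal C_j$ be the class of systems with $d,q\le j$ whose coefficients extend holomorphically to the disc $|t-T|<2/j$, with norm at most $j$ there. These classes increase, and every system belongs to one of them. On $\mathcal C_j$, Cauchy's estimates give $\|E_{a\mu}\|,\|F_{a\nu}\|\le j^{a+1}/a!$. Hence ad-polynomials are bounded on $\mathcal C_j$, and the series

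$$
\Omega=\sum_{E,F}\big(\operatorname{ad}(EFE)\operatorname{ad}F+\operatorname{ad}F\operatorname{ad}(EFE)\big) \tag{7}
$$

converges uniformly there. The sum runs over all $E_{a\mu}$ and $F_{a'\nu}$. Since $EFE=\frac12[[E,F],E]$, each term is an ad-polynomial, and $\Omega\in\mathcal B$.

Three lemmas prepare the main theorem. The first obtains a system-dependent projection from system-independent polynomials.

**Lemma 4.** *There are ad-polynomials $P_1,P_2,\dots$ such that, for every system, $R_j=P_j(S)$ converges to $R=Q(S)$. Here $Q\in I+\mathcal B$ is an idempotent, and $QYQ$ is nilpotent for every $Y$ in the complex span of $\mathcal B$.*

**Proof.** Firstly, we construct $Q$. Let $Y_1=\Omega$. Let $Y_2,Y_3,\dots$ list the nonempty monomials in the $\operatorname{ad}G_l$, each infinitely often. Define

$$
Q_0=I,\qquad Z_l=Q_{l-1}Y_lQ_{l-1},\qquad Q_l=Q_{l-1}\Pi(Z_l). \tag{8}
$$

An idempotent $Q_{l-1}$ commutes with $Z_l$, so by induction each $Q_l$ is an idempotent in $I+\mathcal B$. The ranges decrease and the kernels increase. Thus $Q_l$ equals a fixed $Q$ for all large $l$.

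For all large $l$ we then have $Q=\Pi(Z_l)Q$, so $Z_l=Z_l\Pi(Z_l)Q$ is nilpotent. Every monomial recurs, and therefore $\operatorname{tr}(QYQ)=0$ for all $Y$ in the complex span of $\mathcal B$. Each positive power of $QYQ$ is again of this form and so has trace zero. Hence $QYQ$ is nilpotent.

Secondly, we approximate $Q$. Let $\mathcal K_j$ consist of the systems in $\mathcal C_j$ for which $Z_1,\dots,Z_j$ have their spectra in $\Lambda_j$. On $\mathcal K_j$, the uniform limits of ad-polynomials form a closed algebra of bounded functions, which contains every $Y_l$. If it contains $Q_{l-1}$, with $l\le j$, then it contains $Z_l$. By Lemma 3 it contains $\Pi(Z_l)$, and hence $Q_l$. We can therefore choose $P_j$ so that

$$
\|P_j(S)-Q_j(S)\|\le1/j\quad\text{on }\mathcal K_j. \tag{9}
$$

Finally, fix a system. All but finitely many $Z_l$ are nilpotent, so the union of their spectra is a finite set. For all large $j$, the system thus lies in $\mathcal K_j$ and has $Q_j=Q$. The claim follows from (9). ∎

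**Lemma 5.** *Under Assumption 1, all eigenvalues of $R$ lie in $[1/d,1]$.*

**Proof.** Take a maximal chain of subspaces of $\mathbb C^d$ invariant under all $G_l$. Let $V$ be the quotient of two consecutive members, and let $\varphi(Y)$ be the operator that $Y$ induces on $V$. It suffices to examine $\varphi(R)$ for each such $V$.

The complexification $\mathfrak g_{\mathbb C}$ acts irreducibly on $V$, so $\varphi(\mathfrak g_{\mathbb C})=\mathfrak s\oplus\mathfrak z$ as in Lemma 2. The kernel of $\varphi$ in $\mathfrak g_{\mathbb C}$ is an ideal. Hence the elements of $\mathcal B$ induce operators on $\mathfrak s\oplus\mathfrak z$, and these preserve $\mathfrak s$ and annihilate $\mathfrak z$. In particular, $Q$ induces the identity on $\mathfrak z$.

The Casimir operator of $\mathfrak s$ is induced by some $Y$ in the complex span of $\mathcal B$. On $\mathfrak s$, the nilpotent operator $QYQ$ therefore acts as the idempotent $Q$. So $Q$ induces zero on $\mathfrak s$. Since $\mathfrak s$ consists of traceless matrices,

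$$
\varphi(R)=\frac{\operatorname{tr}\varphi(S)}{\dim V}\,I.
$$

As $\varphi(S)$ is idempotent, its trace is its rank. It remains to show that $\varphi(S)\ne0$.

Suppose $\varphi(S)=0$. Since $E_{a\mu}=E_{a\mu}S$, every $E_{a\mu}$ acts as zero on $V$. The values of an analytic function have the same span as its derivatives at $T$. Assumption 1 therefore says that $I_d-S$ is a linear combination of nonempty products of matrices $E_{a\mu}F_{a'\nu}$. Thus $I_d-S$ also acts as zero on $V$, and so does $I_d$. This is impossible. ∎

**Lemma 6.** *For each $j$ there is a positive integer $r_j$ with the following property. For every $k\ge r_j$, the gains at steps $k,\dots,k+r_j-1$ can be chosen with norms at most $k^{r_j}$ so that, for every system in $\mathcal C_j$, the transition matrix from $\zeta_k$ to $\zeta_{k+r_j}$ is within $1/j$ of $\mathrm e^{-R_j}$.*

**Proof.** Firstly, work in the Banach algebra of bounded functions that assign a $d\times d$ matrix to each system in $\mathcal C_j$. Consider those $Y$ for which every $\mathrm e^{\theta Y}$, $\theta\in\mathbb R$, is a limit of finite products of factors $\mathrm e^{\theta'G_l}$. By (1) they form a Lie algebra, and so they include $R_j$. Hence one finite product, the same for all systems, is within $1/(2j)$ of $\mathrm e^{-R_j}$ on $\mathcal C_j$.

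Secondly, we plan a motion for each factor, starting at an arbitrary step $k$. Unless stated otherwise, $\alpha=1$ and all entries of $\beta$ and $\gamma$ are zero. A step with these default gains is called *idle*, and it leaves $\zeta$ unchanged.

*Damping.* One step with $\alpha_k=\mathrm e^\theta$ gives $\mathrm e^{\theta S}$ exactly.

*Sensing.* To obtain $\mathrm e^{\theta F_{a\nu}}=I+\theta F_{a\nu}$, put $h=j!$ and use $(a+1)h$ steps. For each $\sigma=0,\dots,h-1$, take the nodes $\tau_s=t_{k+\sigma+sh}$, $0\le s\le a$, and their weights from (2). Set

$$
\beta^\nu_{k+\sigma+sh}=\frac{\theta\omega_s}{h\,a!}.
$$

Then $z$ stays constant. Since $q$ divides $h$, the vector $w$ increases by

$$
\frac{\theta}{h\,a!}\sum_{\sigma=0}^{h-1}c_{\nu,k+\sigma}[t_{k+\sigma},t_{k+\sigma+h},\dots,t_{k+\sigma+ah}]\,z.
$$

As $k\to\infty$, the matrix here tends to $\theta c_\nu^{(a)}(T)/(a!)^2$.

*Steering.* To obtain $\mathrm e^{\theta E_{a\mu}}=I+\theta E_{a\mu}$, take the nodes $\tau_s=t_{k+s}$, $0\le s\le a+1$, and set

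$$
\gamma^\mu_{k+s}=\theta\frac{(a+1)!}{(a!)^2}\sum_{s'>s}\omega_{s'},\qquad 0\le s\le a.
$$

Then $w$ stays constant. With $\hat b(t)=\int_{t_k}^tb_\mu$, summation by parts shows that $z$ increases by

$$
\theta\frac{(a+1)!}{(a!)^2}\,\hat b[\tau_0,\dots,\tau_{a+1}]\,w.
$$

The matrix here tends to $\theta b_\mu^{(a)}(T)/(a!)^2$.

Finally, concatenate these motions. The number of steps does not depend on $k$. The limits are uniform on $\mathcal C_j$, because Cauchy's estimates bound the derivatives of order $a+1$ near $T$. The node spacings are of order $k^{-2}$, so the gains are bounded by a polynomial in $k$. Choose $r_j$ large enough, and pad with idle steps. ∎

The gains of (5) can now be fixed. Divide the steps into consecutive blocks $\ell=1,2,\dots$, with block $\ell$ starting at step $k_\ell$ and $k_1=0$. Let $j(\ell)$ be the largest $j\le\ell$ with $r_j^4<\ell$. Block $\ell$ is the one given by Lemma 6 for $j(\ell)$. If no such $j$ exists, it is one idle step. Each block has at most $\ell^{1/4}$ steps, so

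$$
\ell-1\le k_\ell\le\ell^{5/4}. \tag{10}
$$

In particular $k_\ell\ge r_{j(\ell)}$, as Lemma 6 requires. Also $j(\ell)\to\infty$. These gains depend only on $T$, $m$ and $p$, and they are used in every result below.

**Theorem 1.** *For any number of agents (3), of any orders, and any fixed real weights, the following are equivalent.*

*(a) Assumption 1 holds.*

*(b) Some linear algorithm (4) achieves fixed-time consensus with settling time $T$.*

*(c) Algorithm (5) achieves fixed-time consensus with settling time $T$, for every $w[0]$.*

*In that case there are constants $M,\varepsilon>0$, depending on the network, such that*

$$
\|z(t)\|+\|u(t)\|\le M\exp\!\big(-\varepsilon(T-t)^{-4/5}\big)\|\zeta_0\|,\qquad 0\le t<T. \tag{11}
$$

**Proof.** Firstly, consider any system satisfying Assumption 1, and let $\Psi_\ell$ be its transition matrix over block $\ell$. Lemmas 4 and 6 give $\Psi_\ell\to\mathrm e^{-R}$. By Lemma 5 the limit has spectral radius at most $\mathrm e^{-1/d}$. In a suitable norm, all but finitely many $\Psi_\ell$ therefore contract by a factor $\rho<1$. Hence $\|\zeta_{k_\ell}\|\le M_0\rho^\ell\|\zeta_0\|$ for some $M_0$.

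Secondly, we bound the motion inside a block. By (10), the gains in block $\ell$ are at most $\Gamma_\ell=\ell^{2\ell^{1/4}}$. During one step, $z$, $w$ and $u$ are bounded by $c\Gamma_\ell^2$ times the norm of $\zeta$ at the start of that step, where $c\ge1$ depends only on the system. The amplification within the block is thus at most

$$
(c\Gamma_\ell^2)^{\ell^{1/4}}=\exp\big(O(\sqrt\ell\log\ell)\big)=\mathrm e^{o(\ell)}. \tag{12}
$$

So $z(t)$ and $u(t)$ decay exponentially in $\ell$. For $t$ in block $\ell$, (10) gives $T-t\ge T-t_{k_{\ell+1}}\ge c'\ell^{-5/4}$ with $c'>0$. This proves (11) for every system satisfying Assumption 1. For the agents (3), the input is bounded, so $x(t)$ has a limit at $T$. This limit lies in $\ker H=\mathcal M$. Thus (a) implies (c).

Finally, (c) implies (b), because (5) with $w[0]=0$ has the form (4). Suppose that (b) holds. Under (4),

$$
z(t)=z(0)+\sum_{s_k<t}\sum_{\mu,\nu}\int_{s_k}^tK_k^{\mu\nu}(\tau)\,b_\mu(\tau)c_\nu(s_k)\,d\tau\;z(s_k).
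$$

By induction over the samples, $z(t)=(I+Y(t))z(0)$ with $Y(t)\in\mathcal A$. Consensus from all initial states gives $Y(t)\to-I$. The finite-dimensional space $\mathcal A$ is closed, so (a) holds. ∎

**Corollary 1.** *Let all agents have the same model $(A_0,B_0,C_0)$, and let the weights be fixed and real. Algorithm (5) makes the states agree at time $T$ from all initial conditions if and only if the model is controllable and observable and zero is an algebraically simple eigenvalue of $\mathcal L$. For nonnegative weights, the last condition means that the graph has a directed spanning tree.*

**Proof.** An unobservable initial difference produces no measurement and never vanishes, so observability is necessary. Given observability, $\mathcal M=\mathbf 1\otimes\mathbb R^n$, where $n$ is the order of the model. Take $H=D\otimes I_n$. Then

$$
b_\mu=D\otimes\bar b_\mu,\qquad c_\nu=J\otimes\bar c_\nu, \tag{13}
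$$

where $\bar b_\mu(t)$ are the columns of $\mathrm e^{A_0(T-t)}B_0$ and $\bar c_\nu(t)$ are the rows of $C_0\mathrm e^{A_0(t-T)}$. The generators of $\mathcal A$ are $\hat{\mathcal L}\otimes\bar b_\mu(t)\bar c_\nu(s)$.

If the model is controllable, their span contains $\hat{\mathcal L}\otimes I_n$. If $\hat{\mathcal L}$ is also invertible, it follows that $I\in\mathcal A$. If either condition fails, the ranges of all generators lie in one proper subspace, so $I\notin\mathcal A$. Apply Theorem 1 and Lemma 1. ∎

**Corollary 2.** *Let agent 1 have no neighbors, and let the matrix $\mathcal L_1$ obtained by deleting the first row and column of $\mathcal L$ be invertible. Suppose that each agent $i\ge2$ is controllable and observable, and that $A_iU_i=U_iA_1$ and $C_iU_i=C_1$ for some matrix $U_i$. Then (5) achieves fixed-time consensus with settling time $T$.*

**Proof.** By observability, $\mathcal M=\{x:x_i=U_ix_1,\ i\ge2\}$. Take $z_i=\mathrm e^{A_i(T-t)}(x_i-U_ix_1)$. Let $\mathcal R_i$ and $\mathcal O_i$ be the controllability and observability matrices of follower $i$, with $\max_in_i$ blocks each. Let $\mathbf b_r$ be the block-diagonal matrix of the $r$th columns of the $\mathcal R_i$, and $\mathbf c_s$ that of the $s$th rows of the $\mathcal O_i$. Since $e_1=0$, the algebra $\mathcal A$ contains every $\mathbf b_r\mathcal L_1\mathbf c_s$.

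The Hankel matrices $H_i=\mathcal O_i\mathcal R_i$ are nonzero, and $\mathbf c_s\mathbf b_r=\operatorname{diag}((H_i)_{sr})$. Hence some linear combination $\Delta=\operatorname{diag}(\delta_i)$ of the $\mathbf c_s\mathbf b_r$ is invertible. Let $\mathcal D$ be the algebra generated by the $\mathcal L_1\mathbf c_s\mathbf b_r$. It contains $\mathcal L_1\Delta$, hence $I$ and $(\mathcal L_1\Delta)^{-1}$, and hence every $\operatorname{diag}((H_i/\delta_i)_{sr})$. By polynomial interpolation, it contains $\operatorname{diag}(f(H_i/\delta_i))$ for every real function $f$.

Put $K_{rs}=\operatorname{diag}((H_i^+)_{rs})$, where $+$ denotes the pseudoinverse. Since $\delta_iH_i^+=(H_i/\delta_i)^+$, we have $K_{rs}\Delta\in\mathcal D$, and so $K_{rs}\mathcal L_1^{-1}\in\mathcal D$. Controllability and observability give $\mathcal R_iH_i^+\mathcal O_i=I$. Because $\mathbf b_r\mathcal D\mathcal L_1\mathbf c_s\subset\mathcal A$,

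$$
I=\sum_{r,s}\mathbf b_r(K_{rs}\mathcal L_1^{-1})\mathcal L_1\mathbf c_s\in\mathcal A.
$$

Theorem 1 now applies. ∎

**Remark 2.** The agents in these corollaries may be unstable and nonminimum-phase, and their control directions are unknown. In Corollary 2 their orders and control directions may also differ. With one follower and a leader resting at zero, (5) is a first-order linear controller that drives *every* controllable and observable plant with $m$ inputs and $p$ outputs to the origin at time $T$. It needs neither the model used in [7] nor the compact family used in [11].

**Remark 3.** Time-varying feedback is known to remove certain decentralized fixed modes when the plant is given [15]. Assumption 1 is the exact condition when the local controllers must be identical. Under that restriction, Theorem 1 shows that knowledge of the plant and additional memory do not enlarge the class of solvable networks.

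## 4 Model-free fixed-time consensus under periodically switching topologies

Now let the measurement at $t_k$ use a Laplacian $\mathcal L[k]=J_kD$. As in [4], links are needed only at the sampling instants.

**Assumption 2.** The weights are nonnegative, $\mathcal L[k+q]=\mathcal L[k]$ for some unknown $q$, and the union of the graphs over one period has a directed spanning tree.

Let $J$ be the mean of the $J_k$ over a period. By Lemma 1, the eigenvalues of $\hat{\mathcal L}=DJ$ have positive real parts.

The convergence in Lemma 4 was proved for each system separately. For identical agents it is locally uniform in the model, and this is the purpose of starting (8) with $\Omega$.

**Lemma 7.** *Under Assumption 2, consider the systems with $b_\mu=D\otimes\bar b_\mu(t,\xi)$ and $c_{\nu,k}=J_k\otimes\bar c_\nu(t,\xi)$, where $\xi$ ranges over a closed ball $\Xi$. Let $\bar b_\mu$ and $\bar c_\nu$ be analytic near $[0,T]\times\Xi$. Suppose that, for each $\xi$, the columns $\bar b_\mu(t,\xi)$, $t\in[0,T]$, span $\mathbb R^n$, and so do the rows $\bar c_\nu(t,\xi)$. Then $\Psi_\ell(\xi)$ converges uniformly on $\Xi$ to a constant matrix of spectral radius $\mathrm e^{-1/(n+1)}$.*

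**Proof.** By analyticity and compactness, all these systems lie in one class $\mathcal C_j$. Since $DJ$ is invertible, there is a vector $\chi$ with $\chi^\top J=0$ and $\chi^\top\mathbf 1=1$. Replace $w$ by $(\chi^\top w,Dw)$, and group $Dw$ with $z$. The state space becomes $\mathbb R\oplus(\mathbb R^{N-1}\otimes\mathbb R^{n+1})$, and

$$
S=1\oplus(I\otimes\epsilon\epsilon^\top),\qquad
E=0\oplus(I\otimes\bar b\epsilon^\top),\qquad
F=0\oplus(\hat{\mathcal L}\otimes\epsilon\bar c).
$$

Here $\epsilon_1,\dots,\epsilon_n,\epsilon$ is the standard basis of $\mathbb R^{n+1}$. The vectors $\bar b$ and $\bar c$ run through the scaled derivatives of $\bar b_\mu$ and $\bar c_\nu$ at $T$, padded with a zero.

Thus $\mathfrak g$ lies in the Lie algebra $\mathfrak h=\mathbb R\oplus(\mathbb R[\hat{\mathcal L}]\otimes\mathbb R^{(n+1)\times(n+1)})$. On $\mathfrak h$, formula (7) gives $\Omega=0\oplus(\hat{\mathcal L}^2\otimes\Omega_0)$, where

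$$
\Omega_0=\sum_{r,s=1}^nW_{rs}(X_rX_s^*+X_s^*X_r),\qquad
W=\sum_{\bar b,\bar c}(\bar c\bar b)\,\bar b\bar c=\Big(\sum\bar b\bar b^\top\Big)\Big(\sum\bar c^\top\bar c\Big).
$$

In this formula $X_r=\operatorname{ad}(\epsilon_r\epsilon^\top)$, and its Frobenius adjoint is $X_r^*=\operatorname{ad}(\epsilon\epsilon_r^\top)$.

On $\mathbb R^n$, the matrix $W$ is a product of two positive definite matrices. A change of basis therefore makes it diagonal with positive entries. In that basis $\Omega_0$ is positive semidefinite. Its kernel consists of the matrices commuting with all $\epsilon_r\epsilon^\top$ and $\epsilon\epsilon_r^\top$, which are the scalar matrices. Its range is then the traceless matrices.

So zero is a simple eigenvalue of $\Omega_0$ for every $\xi$. By continuity, the other eigenvalues stay in a compact subset of $(0,\infty)$. The eigenvalues of $\hat{\mathcal L}^2$ avoid $(-\infty,0]$. Hence the spectra of $\Omega$ lie in one $\Lambda_j$.

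Moreover, $\Pi(\Omega)$ maps into the center of $\mathfrak h$. In (8) this gives $Z_l=0$ and $Q_l=Q_1$ for $l\ge2$, and $R=1\oplus I/(n+1)$. All the systems therefore lie in $\mathcal K_j$ for all large $j$. The claim follows from (9) and Lemma 6. ∎

**Theorem 2.** *Let Assumption 2 hold, and let the agents run algorithm (5).*

*(i) If the agents are identical, linear time-invariant, controllable and observable, then from all initial conditions their states agree at time $T$, and (11) holds.*

*(ii) Let the agents be $\dot x_i=f(x_i,u_i)$, $y_i=g(x_i)$, with $f$ and $g$ real analytic. Let $x^*$ solve $\dot x=f(x,0)$ on $[0,T]$, and let the linearization along $x^*$ be controllable and observable on $[0,T]$. Then there is $\delta>0$, depending on these data and the graphs, with the following property. If $\|x_i(0)-x^*(0)\|+|w_i[0]|<\delta$ for all $i$, then the solution exists on $[0,T)$, the states have a common limit at $T$, and the inputs tend to zero.*

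**Proof.** Firstly, in case (i) the system has the form (13), with $c_{\nu,k}=J_k\otimes\bar c_\nu$. As in Corollary 1, Assumption 1 holds. The proof of Theorem 1 gives (11), and hence (i).

Secondly, in case (ii) let $\phi_t$ be the unforced flow, and write $x_i=\phi_t(v_i)$ for $v_i$ near $x^*(0)$. Then

$$
\dot v_i=\tilde f(t,v_i,u_i),\qquad y_i=\tilde g(t,v_i),\qquad \tilde f(t,v,0)=0,
$$

with $\tilde f$ and $\tilde g$ analytic. Each point $v_1=\dots=v_N=\xi$, $w=0$ is an equilibrium. Put $\zeta=(v_2-v_1,\dots,v_N-v_1,w)$. The linearized dynamics of $\zeta$ are those of Lemma 7, with $\bar b_\mu$ the columns of $\partial_u\tilde f(t,\xi,0)$ and $\bar c_\nu$ the rows of $\partial_v\tilde g(t,\xi)$. The spanning conditions hold at $x^*(0)$, and hence on a small closed ball $\Xi$ centered there. In a suitable norm, $\|\Psi_\ell(\xi)\|\le\rho<1$ for all $\xi\in\Xi$ and all $\ell\ge\ell_0$.

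Let $\xi^\ell\in\Xi$ and $\zeta^\ell$ be the values of $v_1$ and $\zeta$ at the start of block $\ell$. During that block put $\eta=(v_1-\xi^\ell,\dots,v_N-\xi^\ell,w)$. The map $\tilde g$, and the one-step flow under a small constant input, have uniformly bounded first and second derivatives near $\Xi$. Hence there is $\kappa=c\Gamma_\ell^4\ge1$, with $c$ independent of $\ell$ and $\xi^\ell$, such that the following hold for any step that starts with $\kappa\|\eta\|\le1$:

- during the step, the deviation and the input are at most $\kappa\|\eta\|$;
- the linearized step has norm at most $\kappa$;
- the step differs from its linearization by at most $\kappa\|\eta\|^2$.

If $\kappa^r\|\eta\|\le1$ at the start of a block of $r\le\ell^{1/4}$ steps, the total linearization error is thus at most $r\kappa^{2r}\|\eta\|^2$. As in (12), there are numbers $M_\ell=\mathrm e^{o(\ell)}$ such that $M_\ell\|\zeta^\ell\|\le1$ implies

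$$
\|\zeta^{\ell+1}\|\le\rho\|\zeta^\ell\|+M_\ell\|\zeta^\ell\|^2,\qquad
\sup_{\text{block }\ell}(\|\eta\|+\|u\|)\le M_\ell\|\zeta^\ell\|. \tag{14}
$$

Finally, choose $\rho'\in(\rho,1)$, so that $\sum_\ell M_\ell(\rho')^\ell<\infty$. Suppose that $\|\zeta^{\ell_0}\|$ and $\|\xi^{\ell_0}-x^*(0)\|$ are small enough. Induction in (14) then gives

$$
\xi^\ell\in\Xi,\qquad M_\ell\|\zeta^\ell\|\le\rho'-\rho,\qquad \|\zeta^\ell\|\le(\rho')^{\ell-\ell_0}\|\zeta^{\ell_0}\|.
$$

Consequently $\xi^\ell$ converges, all $v_i(t)$ tend to its limit, and $u(t)\to0$. The blocks before $\ell_0$ contain finitely many steps, which act continuously and fix the equilibrium at $x^*(0)$. The required smallness therefore holds when $\delta$ is small. ∎

**Remark 4.** The authors of [4] asked for general linear and nonlinear agents under directed topologies. Theorem 2 answers this globally in the linear case and locally in the analytic nonlinear case. The algorithm is the same in both cases and is told neither the dynamics nor the period.

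## 5 Examples

Three analytical examples show the limits of the results. All use scalar agents with $y_i=x_i$.

**Example 1 (Assumption 1 can fail on a connected graph).** Let $\dot x_1=u_1$, $\dot x_2=-u_2$ and $a_{12}=a_{21}=1$. With $z=x_2-x_1$, one has $b=(-1,-1)$ and $c=(-1,1)^\top$. Thus $\mathcal A=\{0\}$, and no algorithm (4) succeeds, although both agents are controllable and observable.

**Example 2 (memory is needed).** Suppose that an algorithm uses only the latest sample, as the one in [4] does: $u_i(t)=K_k(t)e_i(s_k)$ on $[s_k,s_{k+1})$. Apply it to $\dot x_i=u_i$ and to $\dot x_i=-u_i$ on the directed cycle with four nodes and unit weights. Corollary 1 covers both networks.

The Laplacian has the eigenvalue $1+\mathrm i$. If $g$ is the integral of $K_k$ over all or an initial part of a step, this mode is multiplied by $1\mp g(1+\mathrm i)$ in the two networks. The product of the two factors has modulus $|1-2\mathrm ig^2|\ge1$. The algorithm therefore fails on at least one network. So the memory in (5) cannot be removed.

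**Example 3 (the samples must accumulate slowly).** Take two single integrators with $a_{12}=0$ and $a_{21}=\lambda\in(0,1]$. Suppose that one algorithm (4) achieves consensus at $T$ for every $\lambda$, with an input that is bounded for each $\lambda$.

Starting from unit disagreement, the disagreement at $s_k$ is $p_k(\lambda)$, where $p_k$ is a polynomial of degree at most $k$ with $p_k(0)=1$. Finitely many samples cannot suffice, since polynomials of bounded degree with constant term one cannot tend to zero on $(0,1]$.

Boundedness of the input gives $|p_k(\lambda)|\le C(\lambda)(T-s_k)$. For any $\delta\in(0,1)$, one constant $C$ works on a set of $\lambda$ of measure at least $1-\delta$. The Remez inequality [16] states that a polynomial of degree at most $k$, bounded by one on such a set, is bounded by $((1+\sqrt\delta)/(1-\sqrt\delta))^k$ on $[0,1]$. Evaluating at zero gives

$$
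1\le C(T-s_k)\left(\frac{1+\sqrt\delta}{1-\sqrt\delta}\right)^k.
$$

Since $\delta$ is arbitrary, $\log(1/(T-s_k))=o(k)$. The instants of [4] meet this requirement, whereas a geometric schedule does not.

## 6 Conclusion

With exact measurements and a common clock, one first-order linear algorithm achieves fixed-time consensus on every fixed linear network on which any linear sampled-data algorithm with common gains can do so. It needs no model, no bound on the order or the parameters, no information on the graph, and no adaptation. For identical agents satisfying the conditions of Theorem 2, it also handles periodic switching and, locally, analytic nonlinear dynamics. The construction gives no useful estimate of the transients and does not address noise. Finding the smallest transients compatible with such universality remains open.
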